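# Solving Systems of Nonlinear Equations by Projected Updates in Linear Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected-update method of Gay and Schnabel for $n$ nonlinear equations is locally Q-superlinearly convergent and stores on the order of $n^2$ numbers. We show that $O(n)$ numbers are enough. For each $m=1,\dots,n$ we give a deterministic method that stores $O(mn)$ numbers and uses one function value and $O(mn)$ operations per iteration. In exact arithmetic, near a zero where the Jacobian is nonsingular and Hölder continuous, the sequence of all its evaluation points converges Q-superlinearly. No initial Jacobian approximation is needed. If the Hölder exponent $\rho\le1$ is known, the Q-order is at least $(1+\rho m)^{1/(16n)}$.

For almost all values of its parameters, the underlying secant iteration solves a nonsingular linear system in $n+\lceil n/m\rceil$ iterations. We prove that no semialgebraic method with the same storage can reduce the excess over $n$ by more than a constant factor.

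## Contents

1. Introduction
2. The New Method
3. Behavior on Linear Problems
4. Local Q-Superlinear Convergence on Nonlinear Problems
5. Storage Requirements
6. Summary and Conclusions
7. References

## 1. Introduction

We study the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n \text{ through its values only, find } x^* \text{ with } F(x^*)=0. \tag{1.1}$$

Quasi-Newton methods imitate Newton's method by the iteration

$$x_{i+1}=x_i-H_iF(x_i), \tag{1.2}$$

where $H_i$ is revised from observed changes in $F$. The best known is that of Broyden [1965]. Gay and Schnabel [1977] projected his update so that it preserves earlier secant equations. Barring singular matrices and premature restarts, their method solves a linear system in $n+1$ iterations. Their main result, Theorem 4.5 of their paper, is as follows.

**Theorem GS.** *Let $F$ be differentiable on an open convex set containing a zero $x^*$. Suppose $J=F'(x^*)$ is nonsingular and $\|F'(x)-J\|\le K\|x-x^*\|^\rho$ on that set, with $\rho>0$. If $x_0$ is close enough to $x^*$ and $H_0^{-1}$ is close enough to $J$, then the projected-update method with restarts converges Q-superlinearly, that is, $\|x_{i+1}-x^*\|/\|x_i-x^*\|\to0$. Its matrices and their inverses stay bounded.*

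Several rates are known for Lipschitz Jacobians. Gay [1979] proved R-order at least $2^{1/(2n)}$ for Broyden's method and conjectured $2^{1/(n+1)}$ for projected updates, a question that Martínez [1978] treated under additional conditions. The $(n+1)$-point secant method has R-order at least the positive root of $t^{n+1}=t^n+1$ if its steps stay uniformly independent [Ortega & Rheinboldt, 1970]. Later stable multipoint methods with superlinear convergence include those of Burdakov and Kamandi [2018] and Chupin et al. [2021]. All of these methods may have to store on the order of $n^2$ numbers.

With a fixed number of stored vectors, the general theory of Anderson's method gives linear convergence [Toth & Kelley, 2015]. Restarted conjugate gradients converge quadratically every $n$ steps, but only for minimization problems [Cohen, 1972]. One can also use a short-recurrence solver inside a Jacobian-free Newton method (cf. [Brown & Saad, 1990]). The outer iterates then converge fast if the solver stays away from breakdown, but the error does not fall superlinearly from one function value to the next.

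In this paper we obtain the Q-superlinear convergence of Theorem GS in linear storage, without its assumption on $H_0$. We assume only that

$$J \text{ is nonsingular and } \|F(x)-J(x-x^*)\|\le K\|x-x^*\|^{1+\rho} \text{ near } x^*,\qquad 0<\rho\le1. \tag{1.3}$$

This follows from the hypotheses of Theorem GS, after lowering $\rho$ to $1$ if necessary. Fix $m\in\{1,\dots,n\}$ and put

$$L=\lceil n/m\rceil,\qquad N=n+L.$$

Our algorithms store $O(mn)$ numbers and perform $O(mn)$ operations per function value. We prove the following.

- Under (1.3), from a good enough initial guess, all the evaluation points of one deterministic algorithm form a Q-superlinearly convergent sequence. If $\rho$ is known, the Q-order is at least $(1+\rho m)^{1/(8N)}$ (Theorem 4.5).
- Under the same conditions, for almost all parameter values and any integer $r\ge1$, a simpler algorithm attains any prescribed R-order below $(1+r\rho)^{1/(n+rL)}$ (Theorem 4.3).
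- The secant iteration on which both are built solves a nonsingular linear system in $N$ iterations, for almost all parameter values (Theorems 3.1 and 3.3). For $m=n$ this is the count of Gay and Schnabel.
- A semialgebraic method that stores $W$ numbers and solves an open set of linear systems in $n+k$ iterations has $k\ge(n-1)^2/(2W+3n-1)$ (Theorem 5.1).

Thus termination in $n+1$ iterations requires quadratic storage, while Q-superlinear convergence does not.

On linear problems our secant iteration is a variant of the induced dimension reduction (IDR) method of Wesseling and Sonneveld [1980] and Sonneveld and van Gijzen [2008]. The nested subspaces of Section 3 and the count $n+n/m$ are theirs. The role of nilpotence in Broyden's method was explained by O'Leary [1995], and generic test vectors were used against breakdown by Joubert [1992]. Reusing one matrix for several steps is Shamanskii's device (see [Brent, 1973]). Our lower bound adapts to real dimension the encoding argument of Yao [1990] and Gennaro and Trevisan [2000] for inverting permutations.

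Section 2 states the algorithms. Sections 3 and 4 treat linear and nonlinear problems, Section 5 proves the lower bound, and Section 6 records the limitations of the results. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, arithmetic is exact, and an algorithm stops if it evaluates $F$ at a zero.

## 2. The New Method

A correction of low rank cannot in general make $I-HJ$ small. It can, however, make $I-HJ$ nilpotent, and then a fixed number of steps (1.2) does the work of a Newton step. We shall see that projected updates produce such a matrix when all corrections have their rows in one fixed $m$-dimensional space.

The parameters are $\pi=(D,P,v)$, where $D\in\mathbb R^{n\times n}$ is diagonal, $P\in\mathbb R^{n\times m}$, and $v\in\mathbb R^n$. If a preconditioner $B_0$ is available, one may replace $F$ by $B_0^{-1}F$. Put $m_j=m$ for $j<L-1$ and $m_{L-1}=n-(L-1)m$. Let $P_j$ consist of the first $m_j$ columns of $P$.

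**Algorithm A**

The input is a function $\Phi:\mathbb R^n\to\mathbb R^n$ and a starting point $w_{0,0}$. Set $H_0=D$. For $j=0,\dots,L-1$, perform *sweep $j$*:

1. For $i=0,\dots,m_j$, obtain $f_{j,i}=\Phi(w_{j,i})$, and if $i<m_j$ set $w_{j,i+1}=w_{j,i}-H_jf_{j,i}$.
2. Let $S_j$ and $Y_j$ have the columns $s_i=w_{j,i+1}-w_{j,i}$ and $y_i=f_{j,i+1}-f_{j,i}$, $0\le i<m_j$. Set
$$H_{j+1}=H_j+(S_j-H_jY_j)(P_j^TY_j)^{-1}P_j^T. \tag{2.1}$$
3. Set $w_{j+1,0}=w_{j,m_j}-H_{j+1}f_{j,m_j}$.

The algorithm *breaks down* if some $P_j^TY_j$ is singular. Otherwise it uses $\sum_j(m_j+1)=N$ function values, at points that we also number consecutively as $w_0,\dots,w_{N-1}$. It returns the final point $w_N=w_{L,0}$ and the final matrix $H_L$.

**Theorem 2.1.** *Suppose there is no breakdown. In sweep $j$, let $\hat c_i$ be the projection of $c_i=P_j^Ty_i$ orthogonal to $c_0,\dots,c_{i-1}$. Then $H_{j+1}$ results from $H=H_j$ by the projected updates*

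$$H\leftarrow H+\frac{(s_i-Hy_i)(P_j\hat c_i)^T}{\hat c_i^T\hat c_i},\qquad i=0,\dots,m_j-1. \tag{2.2}$$

*Every matrix that occurs has the form $D+EP^T$ with $E\in\mathbb R^{n\times m}$. The algorithm needs $O(mn)$ storage and $O(mn)$ operations per function value.*

**Proof.** The $c_i$ are independent, so $\hat c_i\ne0$. We have $(P_j\hat c_i)^Ty_l=\hat c_i^Tc_l$, which is $0$ for $l<i$ and $\hat c_i^T\hat c_i$ for $l=i$. So update $i$ establishes $Hy_i=s_i$ and preserves the earlier equations of the sweep. The result has the form $H_j+XP_j^T$ and maps $Y_j$ to $S_j$. This determines $X$ and gives (2.1).

Each update preserves the form $D+EP^T$. It suffices to store $\pi$, the factors $E$ of $H_j$ and of the running matrix $H$, the $\hat c_i$, and a fixed number of vectors. A step, a projection and an update each cost $O(mn)$ operations. ∎

For $m=n$ and $P=I$, (2.2) is the inverse projected update (2.13c) of Gay and Schnabel.

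On a nonlinear problem Algorithm A has to be repeated. We begin each repetition with a displacement along $v$, so that all repetitions resemble one fixed linear run. This keeps them uniformly away from breakdown.

**Algorithm B**

The input is a guess $z$, a number $\delta\in(0,1)$, an integer $r\ge1$, and $p>1$. Repeat the following cycle.

1. Apply Algorithm A to $F$ from $z+\delta v$. Call its final point $x$ and its final matrix $H$.
2. Perform $x\leftarrow x-HF(x)$ a total of $(r-1)L$ times.
3. Set $z\leftarrow x$ and $\delta\leftarrow\delta^p$.

A cycle uses $n+rL$ function values. The error need not decrease within a cycle, so Q-superlinear convergence calls for a further device.

Two values of $F$ on a line through a point $z_k$ give an estimate of the derivative along the line, and by extrapolation an estimate of $F(z_k)$. We pass the first to Algorithm A and use the second to improve $z_k$. The distances of the two points from $z_k$ are ours to choose. A *schedule* is a positive sequence $\{\delta_i\}$ with

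$$\delta_i=\delta\quad(i\le0),\qquad \delta_{i+1}\le\delta_i/2\quad(i\ge0).$$

**Algorithm C**

The input is a guess $z$ and a schedule. Apply Algorithm A to $F$ from $z+\delta v$. Call its points $x_0,\dots,x_N$ and its final matrix $H$. Evaluate $F(x_N)$ and set $z_1=x_N$. For $k=1,2,\dots$, perform *pass $k$*:

1. If $k-1$ is a multiple of $N$, begin a new copy of Algorithm A at the point $v$. Let $w$ be the point at which the current copy next requires a function value, and put $u=w/\|w\|$.
2. Evaluate $F$ at $x_{N+2k-1}=z_k+\delta_{2k-1}u$ and at $x_{N+2k}=z_k+\delta_{2k}u$.
3. Set
$$g=\frac{F(x_{N+2k-1})-F(x_{N+2k})}{\delta_{2k-1}-\delta_{2k}},\qquad z_{k+1}=z_k-H\bigl(F(x_{N+2k})-\delta_{2k}\,g\bigr). \tag{2.3}$$
4. Give $\|w\|g$ to the copy as its function value at $w$. If this was its $N$th value, replace $H$ by its final matrix.

The iterates are the $x_i$, and $F$ is evaluated nowhere else. Unlike the iterates of (1.2), they are placed at prescribed distances from the more accurate auxiliary points $z_k$.

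For a given $J$, almost every $\pi$ will prove suitable. To cover every $J$ with one deterministic method, we add a restart rule.

**Safeguarded Algorithm C**

Fix a list $\pi_1,\pi_2,\dots$ in which $\pi_1$ is arbitrary and the remaining terms run lexicographically through the integer points of larger and larger cubes centered at the origin. Put $\delta=\|F(z)\|^{1/3}$ and run Algorithm C with $\pi_1$. Abandon the attempt, and begin again from $z$ with the next $\pi$, whenever one of the following occurs:

- (a) Algorithm A breaks down, or $w=0$ in step 1;
- (b) $F$ is about to be evaluated farther than $\delta^{1/2}$ from $z$;
- (c) $\|z_{k+1}-z_k\|>\delta_{2k}/4$ or $\|F(x_{N+2k})\|>\delta_{2k}^{1/2}$.

Only the current term of the list is stored. By Theorem 2.1, all these algorithms need $O(mn)$ storage and $O(mn)$ operations per function value or restart.

## 3. Behavior on Linear Problems

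In this section $\Phi(w)=J(w-w^*)$ with $J$ nonsingular. Theorem 3.1 shows that, unless it breaks down, Algorithm A finds $w^*$ and makes $I-H_LJ$ nilpotent. Its proof is the IDR argument, and the nilpotence is what we need in Section 4. Theorem 3.3 shows that for every $J$, breakdown is confined to a null set of parameters.

**Theorem 3.1.** *If Algorithm A does not break down on $\Phi$, then $w_N=w^*$ and $(I-H_LJ)^L=0$.*

**Proof.** Put $A_j=I-JH_j$, $A=A_0$, and $\Pi_j=I-Y_j(P_j^TY_j)^{-1}P_j^T$. Then $\Pi_jY_j=0$ and $P_j^T\Pi_j=0$. Since $JS_j=Y_j$, the algorithm gives

$$f_{j,i+1}=A_jf_{j,i},\qquad A_{j+1}=A_j\Pi_j,\qquad f_{j+1,0}=A_{j+1}f_{j,m_j}, \tag{3.1}$$

where $f_{L,0}$ means $\Phi(w_N)$. The matrix $A_j-A$ has the form $XP^T$, and $P_j=P$ for $j\le L-2$. Hence

$$A_{j+1}=A\Pi_j\qquad(j\le L-2). \tag{3.2}$$

Define $G_0=\mathbb R^n$ and $G_{j+1}=A(G_j\cap\ker P^T)$. Since $G_1\subseteq G_0$, induction gives $G_{j+1}\subseteq G_j$. We claim that for $j\le L-1$, provided the sweeps before $j$ have not broken down,

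$$f_{j,i}\in G_j\ \ (0\le i\le m_j),\qquad \dim G_j\le n-jm,\qquad A_jG_l\subseteq G_{l+1}\ \ (l<j). \tag{3.3}$$

This is trivial for $j=0$. Assume it for some $j\le L-2$. For $l\le j$ the columns of $Y_j$ lie in $G_l$, so $\Pi_jG_l\subseteq G_l\cap\ker P^T$. By (3.2), $A_{j+1}G_l\subseteq G_{l+1}$. In particular $A_{j+1}$ maps $G_j$, and therefore also $G_{j+1}$, into $G_{j+1}$. So every $f_{j+1,i}$ lies in $G_{j+1}$. Because $P^TY_j$ is nonsingular, $P^T$ maps $G_j$ onto $\mathbb R^m$, and thus $\dim G_{j+1}\le\dim G_j-m$. This proves (3.3).

The $m_{L-1}$ columns of $Y_{L-1}$ are independent and lie in $G_{L-1}$, whose dimension is at most $m_{L-1}$. They therefore span it, and $A_LG_{L-1}=A_{L-1}\Pi_{L-1}G_{L-1}=\{0\}$. Hence $f_{L,0}=0$ and $w_N=w^*$.

For $l\le L-2$ we have $\Pi_{L-1}G_l\subseteq G_l$, so $A_LG_l\subseteq A_{L-1}G_l\subseteq G_{l+1}$. Thus $A_L^L=0$. Finally, $I-H_LJ=J^{-1}A_LJ$. ∎

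When $m=n$ we also retain the property that Gay and Schnabel proved for partly linear systems. For any $\Phi$ on which there is no breakdown, $w_{n+1}=w_n-S_0c$ with $Y_0c=\Phi(w_n)$. Every affine component of $\Phi$ therefore vanishes at $w_{n+1}$.

The next lemma is due to Choi, Huang, Li and Sze [2012]. We include a short proof.

**Lemma 3.2.** *For every nonsingular complex matrix $M$ there is a nonsingular complex diagonal $D$ such that $MD$ has distinct eigenvalues.*

**Proof.** We use induction on the order $n$. If all principal minors of orders $1,\dots,n-1$ vanish, the characteristic polynomial is $\lambda^n+(-1)^n\det M$, and $D=I$ will do.

Otherwise, after a symmetric permutation, $M$ has a nonsingular proper leading block $M_1$. Its Schur complement $M_2$ is also nonsingular. Choose $D_1,D_2$ for these two matrices and put $D=\operatorname{diag}(D_1,\varepsilon D_2)$. As $\varepsilon\to0$, the matrix $MD$ tends to a block triangular matrix with diagonal blocks $M_1D_1$ and $0$. Likewise $\varepsilon(MD)^{-1}$ tends to one with diagonal blocks $0$ and $(M_2D_2)^{-1}$. So the eigenvalues of $MD$ are $\mu+o(1)$ for the eigenvalues $\mu$ of $M_1D_1$, and $\varepsilon(\mu+o(1))$ for those of $M_2D_2$. They are distinct for small $\varepsilon\neq0$. ∎

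Call $\pi=(D,P,v)$ *regular for $J$* if Algorithm A, applied to $w\mapsto Jw$ from $v$, does not break down and has $w_0,\dots,w_{N-1}\ne0$.

**Theorem 3.3.** *For every nonsingular $J$ there is a nonzero polynomial in the entries of $\pi$ such that $\pi$ is regular wherever the polynomial does not vanish. In particular, almost every $\pi$ is regular, and so is some $\pi$ with integer entries.*

**Proof.** Algorithm A with formula (2.1), and relations (3.1)–(3.3), remain valid for complex parameters, with transposes taken without conjugation. Each quantity computed is a polynomial in $\pi$ and in the reciprocals of the preceding determinants $\det(P_j^TY_j)$. It is therefore enough to exhibit one regular complex $\pi$. The determinants, and one coordinate of each $w_i$, are then nonzero rational functions, and clearing denominators successively gives the polynomial.

*Choice of parameters.* Take $D$ from Lemma 3.2 for $M=J$, and scale it so that $1$ is not an eigenvalue of $JD$. Then $A=I-JD$ has distinct eigenvalues, none equal to $0$ or $1$.

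The recursion (3.1) involves only $A$, $P$ and $f_{0,0}=Jv$. It is invariant under the change of basis $A\to V^{-1}AV$, $P^T\to P^TV$, $f\to V^{-1}f$. Since $P$ and $v$ are free, we may assume that $A$ is diagonal. Label the coordinates by pairs $(a,l)$ with $0\le a<L$ and $1\le l\le m_a$. Call those with a given $a$ *block $a$*, and write $\lambda_{a,l}$ for the eigenvalues. Choose

$$f_{0,0}=(1,\dots,1)^T,\qquad (P^Tf)_l=\sum_a\varepsilon^a f^{(a,l)},$$

where $f^{(a,l)}$ is a coordinate of $f$ and sums run over the labels that exist. We show that this choice is regular for small $\varepsilon>0$.

*The action of $P^T$ on $G_j$.* Let $f\in G_j$ with $j\le L-1$. The definition of $G_j$ gives, by induction, $P^TA^{-i}f=0$ for $1\le i\le j$. The function $\gamma_{j,l}(\lambda)=\prod_{b<j}(1-\lambda_{b,l}/\lambda)$ is $1$ plus a combination of $\lambda^{-1},\dots,\lambda^{-j}$. It vanishes at $\lambda_{a,l}$ exactly when $a<j$. Hence

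$$(P^Tf)_l=\sum_{a\ge j}\varepsilon^a\gamma_{j,l}(\lambda_{a,l})\,f^{(a,l)}\qquad(f\in G_j,\ 1\le l\le m). \tag{3.4}$$

So on $G_j$ we have $P_j^T=\varepsilon^jQ_j(\varepsilon)$, where $Q_j$ is a matrix polynomial in $\varepsilon$. The vector $Q_j(0)f$ is block $j$ of $f$ multiplied by a nonsingular diagonal matrix.

*The limit $\varepsilon\to0$.* We prove the following by induction on $j$. For small $\varepsilon$ the sweeps before $j$ do not break down, and

$$f_{j,i}\to A^ih_j\qquad(0\le i\le m_j), \tag{3.5}$$

where $h_j$ has no zero coordinate in blocks $j,\dots,L-1$. For $j=0$ this is clear.

Assume it for $j$. Then $Y_j$ tends to the matrix $\bar Y$ with columns $(A-I)A^ih_j$, $0\le i<m_j$. Block $j$ of $\bar Y$ is a nonsingular diagonal matrix times a Vandermonde matrix with distinct nodes. So $\varepsilon^{-j}P_j^TY_j=Q_j(\varepsilon)Y_j$ has a nonsingular limit, and sweep $j$ does not break down for small $\varepsilon$.

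Suppose now that $j\le L-2$. On $G_j$ we have $\Pi_j=I-Y_j(Q_jY_j)^{-1}Q_j$. Thus $\Pi_jf_{j,m}$ tends to $A^mh_j$ minus a combination of the columns of $\bar Y$. This limit is $\psi(A)h_j$ for a polynomial $\psi$ of degree at most $m$ with $\psi(1)=1$. The limit is annihilated by $Q_j(0)$, so $\psi$ vanishes at the $m$ eigenvalues of block $j$ and hence nowhere else. By (3.2),

$$f_{j+1,0}\to h_{j+1}:=A\psi(A)h_j,$$

and $h_{j+1}$ has no zero coordinate in the later blocks. By (3.4), $P^T=O(\varepsilon^{j+1})$ on $G_{j+1}$, whereas $(P^TY_j)^{-1}=O(\varepsilon^{-j})$. So $A_{j+1}f=Af+O(\varepsilon)\|f\|$ for $f\in G_{j+1}$. This gives (3.5) for $j+1$.

Thus no sweep breaks down. The limits in (3.5) are nonzero, so the residuals at $w_0,\dots,w_{N-1}$ are nonzero, and so are these points. ∎

The run on $F(x)=J(x-x^*)$ from $z+\delta v$ is a translate of the run on $w\mapsto Jw$ from $z-x^*+\delta v$. So for given $F$, $z$ and $\delta$, and almost every $\pi$, the opening run of Algorithm A in Algorithms B and C reaches $x^*$ in $N$ iterations.

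## 4. Local Q-Superlinear Convergence on Nonlinear Problems

Lemmas 4.1 and 4.2 show that a regular run survives small errors in the function values. Theorem 4.3 deduces the R-order of Algorithm B. Theorem 4.4 shows that the points $z_k$ of Algorithm C stay ahead of the schedule, and Theorem 4.5 is the main result.

For a regular $\pi$, let $H^*$ be the final matrix of the run on $w\mapsto Jw$ from $v$. Put $T=I-H^*J$, so that $T^L=0$. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $F$, $\pi$ and $r$. They do not depend on $z$, on the schedule, or on the iteration number.

**Lemma 4.1.** *Let $\pi$ be regular for $J$. There are $\kappa,\omega,C>0$ with the following property. Run Algorithm A from a point $v'$ with $\|v'-v\|\le\kappa$. Suppose that whenever $0<\|w_i\|\le\omega$, the value supplied at $w_i$ is within $\eta\le\kappa$ of $Jw_i$. Then there is no breakdown, $0<\|w_i\|\le\omega$ for $i<N$, and*

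$$\|w_N\|+\|(I-H_LJ)^L\|\le C\eta,\qquad \|H_L-H^*\|\le C(\eta+\|v'-v\|).$$

*The assertions about breakdown and about $w_i$ also hold for an unfinished run, up to the next point at which a value is required.*

**Proof.** Write the supplied values as $Jw_i+\nu_i$, and regard $v'$ and $\nu=(\nu_0,\dots,\nu_{N-1})$ as independent variables. All quantities in the algorithm are rational functions of these variables, with denominators that do not vanish at $(v,0)$. For small $\kappa$ they are therefore Lipschitz on the set where $\|v'-v\|\le\kappa$ and all $\|\nu_i\|\le\kappa$. We may also assume that the determinants and $w_0,\dots,w_{N-1}$ are nonzero on this set. Let $\omega$ bound the $\|w_i\|$ there.

Since $w_i$ depends only on $v',\nu_0,\dots,\nu_{i-1}$, induction on $i$ shows that the actual run has $0<\|w_i\|\le\omega$ and $\|\nu_i\|\le\eta$. At $(v',0)$ both $w_N$ and $(I-H_LJ)^L$ vanish, by Theorem 3.1. At $(v,0)$ we have $H_L=H^*$. The Lipschitz property gives the estimates. ∎

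**Lemma 4.2.** *Assume (1.3), and let $\pi$ be regular for $J$. If $\delta$ is small enough and $\|z-x^*\|\le\kappa\delta$, then Algorithm A applied to $F$ from $z+\delta v$ does not break down, and it evaluates $F$ only within $\omega\delta$ of $x^*$. Its final point $x$ and final matrix $H$ satisfy*

$$\|x-x^*\|\le C\delta^{1+\rho},\qquad \|(I-HJ)^L\|\le C\delta^\rho,\qquad \|H-H^*\|\le C\bigl(\delta^\rho+\|z-x^*\|/\delta\bigr).$$

**Proof.** The substitution $x=x^*+\delta w$ turns this run into the run on $\Phi(w)=F(x^*+\delta w)/\delta$ from $v'=v+(z-x^*)/\delta$, with the same matrices. Apply Lemma 4.1 with $\eta=K\omega^{1+\rho}\delta^\rho$. ∎

**Theorem 4.3.** *Assume (1.3), let $\pi$ be regular for $J$, and let $1<p<1+r\rho$. If $\delta$ is small enough and $\|z-x^*\|\le\kappa\delta$, then Algorithm B is well defined. Its evaluation points converge to $x^*$ with R-order at least $p^{1/(n+rL)}$.*

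**Proof.** Lemma 4.2 applies to step 1 of the cycle and shows in particular that $H$ is bounded. Each iteration of step 2 changes the error $e$ into $(I-HJ)e+O(\|e\|^{1+\rho})$. If $\|e\|=O(\delta)$, then $L$ such iterations change it into

$$(I-HJ)^Le+O(\|e\|^{1+\rho})=O(\delta^\rho\|e\|).$$

The new $z$ therefore has error at most $C\delta^{1+r\rho}$, which is at most $\kappa\delta^p$ for small $\delta$. So the hypotheses hold again for the next cycle. The $n+rL$ evaluation points of cycle $c=0,1,\dots$ lie within $C\delta^{p^c}$ of $x^*$, which gives the order. ∎

For $\rho=1$ the supremum of these orders is $(1+r)^{1/(n+rL)}$. With $m=r=1$ it equals Gay's bound $2^{1/(2n)}$ for Broyden's method. With $m=r=3$ and $n$ divisible by $3$ it is $2^{1/n}$. This exceeds the order that Gay conjectured for full projected updates, although the storage is $O(n)$. With $m=n$ it is the order per function value of Shamanskii's method.

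We turn to Algorithm C. The speed of a schedule is measured by

$$\theta=\sup_{i\ge0}\ \frac{\delta_{i-2L}\,\delta_{i-2L-4N}^{\,\rho}}{\delta_i}. \tag{4.1}$$

**Theorem 4.4.** *Assume (1.3), and let $\pi$ be regular for $J$. There is $\theta_0>0$ such that, if $\theta\le\theta_0$ and $\|z-x^*\|\le\delta^2$, then none of the events (a)–(c) occurs in Algorithm C, and*

$$\|z_k-x^*\|\le\delta_{2k}/10\qquad(k\ge1). \tag{4.2}$$

**Proof.** The term $i=0$ of (4.1) gives $\delta^\rho\le\theta$, so we may take $\delta$ as small as we wish. Put $e_k=z_k-x^*$, and let $H^{(k)}$ be the matrix used in pass $k$. By Lemma 4.2 the opening run succeeds, with

$$\|e_1\|\le C\delta^{1+\rho},\qquad \|H^{(1)}-H^*\|\le C\delta^\rho. \tag{4.3}$$

Let $k\ge0$, and assume (4.2) for the indices $1,\dots,k$. We prove it for $k+1$.

*Errors in one pass.* Consider a pass $l\le k$ that has been reached with $0<\|w\|\le\omega$. Write $a=\delta_{2l-1}$ and $b=\delta_{2l}\le a/2$. Since $\|e_l\|\le b$, (1.3) gives

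$$F(x_{N+2l-1})=Je_l+aJu+O(a^{1+\rho}),\qquad F(x_{N+2l})=Je_l+bJu+O(b^{1+\rho}).$$

Hence

$$g=Ju+O(a^\rho),\qquad F(x_{N+2l})-bg=Je_l+O(ba^\rho). \tag{4.4}$$

The value given to the copy of Algorithm A is thus $Jw+O(\delta_{2l-1}^\rho)$. For small $\delta$, Lemma 4.1 now shows that event (a) does not occur in passes $1,\dots,k$, and that $0<\|w\|\le\omega$ in each of them.

*Errors in the matrices.* For $N<l\le k$, the matrix $H^{(l)}$ comes from a copy whose first pass has index at least $l-2N+1$. By Lemma 4.1 and the monotonicity of the schedule,

$$\|H^{(l)}-H^*\|\le C\delta_{2l-4N}^{\,\rho}. \tag{4.5}$$

For $l\le N$ the same bound follows from (4.3).

*Propagation.* By (2.3), (4.4) and (4.5), for $1\le l\le k$,

$$e_{l+1}=Te_l+\xi_l,\qquad \|\xi_l\|\le C\,\delta_{2l}\,\delta_{2l-4N}^{\,\rho}.$$

By (4.3), the vector $\xi_0:=e_1$ obeys the same bound with $l=0$. Since $T^L=0$, only the last $L$ perturbations contribute:

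$$e_{k+1}=\sum_{i=0}^{\min(k,L-1)}T^i\xi_{k-i}.$$

Every index $k-i$ here is at least $k+1-L$. Therefore

$$\|e_{k+1}\|\le C\,\delta_{2(k+1)-2L}\,\delta_{2(k+1)-2L-4N}^{\,\rho}\le C\theta\,\delta_{2(k+1)}.$$

The constant does not depend on $k$, so requiring $\theta_0\le1/(10C)$ completes the induction.

Finally, all evaluation points lie within $C\delta$ of $z$. By (4.2), $\|z_{k+1}-z_k\|\le\delta_{2k}/5$ and $\|F(x_{N+2k})\|\le C\delta_{2k}$. For small $\delta$ this excludes (b) and (c). ∎

The main theorem makes no assumption on the parameters.

**Theorem 4.5.** *Assume (1.3), and let $1\le m\le n$. Run the safeguarded Algorithm C with one of the following schedules for $i\ge0$:*

$$\text{(i)}\quad\delta_i=\frac{\delta}{(i+1)!},\qquad\qquad \text{(ii)}\quad\delta_i=\delta^{q^i},\quad q=(1+\rho m)^{1/(8N)}.$$

*There is $\varepsilon>0$ such that, if $\|z-x^*\|\le\varepsilon$, only finitely many attempts are abandoned. None is abandoned if $\pi_1$ is regular for $J$. Either the algorithm stops at $x^*$, or the sequence of all its evaluation points converges to $x^*$ Q-superlinearly. With schedule (ii) the Q-order is at least $q\ge(1+\rho m)^{1/(16n)}$.*

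**Proof.** We first check that $\theta\to0$ as $\delta\to0$. For (i), the quotient in (4.1) is at most $\delta^\rho(i+1)^{2L}$ for all $i$. For $i\ge2L+4N$ it is at most this quantity divided by $((i+1-2L-4N)!)^\rho$. So $\theta=O(\delta^\rho)$.

For (ii), the condition $\delta_{i+1}\le\delta_i/2$ holds when $\delta$ is small. Put $a=q^{4N}=\sqrt{1+\rho m}$. Since $mL<n+m\le2N$, we have $L/(2N)\le1/m$. Concavity then gives $q^{2L}=a^{L/(2N)}\le1+(a-1)/m$. Hence

$$q^{4N}(q^{2L}-1)\le\frac{a(a-1)}m<\frac{a^2-1}m=\rho.$$

This says that $\gamma:=q^{-2L}(1+\rho q^{-4N})-1$ is positive. The inequality $\delta_i\le\delta^{q^i}$ holds for negative $i$ as well. So the quotient in (4.1) is at most $\delta^{\gamma q^i}$, and $\theta\le\delta^\gamma$.

By (1.3), there is a neighborhood of $x^*$ in which

$$\|x-x^*\|\le2\|J^{-1}\|\,\|F(x)\|. \tag{4.6}$$

As $z\to x^*$ we have $\delta=\|F(z)\|^{1/3}\to0$. So for small $\varepsilon$, the closed ball of radius $\delta^{1/2}$ about $z$ lies in that neighborhood, and $\|z-x^*\|\le2\|J^{-1}\|\delta^3\le\delta^2$. By rule (b), every evaluation takes place in this ball. In particular the algorithm can stop only at $x^*$.

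By Theorem 3.3 the list contains a regular $\pi$. Take the first one, and reduce $\varepsilon$ until Theorem 4.4 applies to it. The attempt with this $\pi$, if it is reached, is never abandoned. So unless the algorithm stops, this attempt or an earlier one continues forever.

Consider that attempt, whether or not its parameters are regular. Event (c) never occurs, and $\delta_{2k+2}\le\delta_{2k}/4$. So $z_k$ converges to a point $z_\infty$, with

$$\|z_k-z_\infty\|\le\sum_{l\ge k}\delta_{2l}/4\le\delta_{2k}/3.$$

Also $x_{N+2k}\to z_\infty$ and $F(x_{N+2k})\to0$, so (4.6) gives $z_\infty=x^*$. Step 2 of the pass now yields

$$\tfrac23\,\delta_i\le\|x_{N+i}-x^*\|\le\tfrac43\,\delta_i\qquad(i\ge1).$$

With schedule (i), the ratio of successive errors is at most $2/(i+2)$. With schedule (ii),

$$\|x_{N+i+1}-x^*\|\le\tfrac43\bigl(\tfrac32\bigr)^q\,\|x_{N+i}-x^*\|^q.$$

The finitely many earlier evaluations affect neither conclusion. The lower bound on $q$ follows from $N\le2n$. ∎

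Schedule (i) uses neither $K$ nor $\rho$. With $m=1$ it gives a single method with $O(n)$ storage that is locally Q-superlinearly convergent on every problem covered by Theorem GS.

## 5. Storage Requirements

Algorithm A pays for its small storage with $\lceil n/m\rceil$ iterations beyond $n$ on linear problems. We now show that a price of this order cannot be avoided. Unlike the theorem of Faber and Manteuffel [1984] on short recurrences, the result assumes neither Krylov structure nor optimality of the iterates.

A *semialgebraic method with storage $W$* has a fixed initial state $\sigma_0\in\mathbb R^W$ and proceeds by

$$x_i=X_i(\sigma_i),\qquad \sigma_{i+1}=U_i(\sigma_i,F(x_i)),$$

where the maps $X_i$ and $U_i$ are semialgebraic. This covers any program that performs a bounded number of arithmetic operations, square roots and comparisons in each iteration. Its constants and its scratch space within an iteration are not counted in $W$. Some restriction on the maps is necessary, since arbitrary maps can pack many real numbers into one. For fixed $\pi$ and a fixed starting point, Algorithm A is such a method with $W=O(mn)$.

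We use the fact that a semialgebraic map does not increase the dimension of a semialgebraic set [Bochnak, Coste & Roy, 1998, §2.8]. Consequently, finitely many semialgebraic images of sets of dimension less than $d$ cannot cover a nonempty open subset of $\mathbb R^d$.

**Theorem 5.1.** *Let $k\ge1$. Suppose that a semialgebraic method with storage $W$ gives $F(x_{n+k})=0$ for every $F(x)=Jx+b$ with $(J,b)$ in some nonempty open set. Then*

$$W+n\ge\frac{(n-1)(n-1-k)}{2k},\qquad\text{that is,}\qquad k\ge\frac{(n-1)^2}{2W+3n-1}.$$

**Proof.** Write $M=[J\ \ b]$ and $\tilde x=(x^T,1)^T$, so that $F(x)=M\tilde x$. We may assume that $J$ is nonsingular throughout the open set $\Omega$. Let $e_1,\dots,e_n$ denote the coordinate vectors of $\mathbb R^n$. Choose a nonempty open $\Omega'\subseteq\Omega$ and $\beta>0$ such that $M+\beta e_a\varphi^T\in\Omega$ for all $M\in\Omega'$, all $a$, and all unit vectors $\varphi\in\mathbb R^{n+1}$.

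We shall describe $M$ by a record of real numbers from which a decoder can recover it. The decoder keeps a table, initially empty, of independent vectors of $\mathbb R^{n+1}$ together with their images under $M$. Let $Z$ be the span of these vectors. To *look up* a vector $y$, the decoder computes $My$ from the table if $y\in Z$. Otherwise it reads $My$ from the record and adds $y$ to the table.

The decoder ends by looking up the coordinate vectors of $\mathbb R^{n+1}$, after which it knows $M$. In all it reads exactly $n+1$ vectors, or $n(n+1)$ numbers. We shall shorten some of these vectors. The decoders below are semialgebraic once finitely many discrete choices are fixed, and they may return $0$ on a malformed record.

*Step 1.* Let $V$ be the span of $\tilde x_0,\dots,\tilde x_{n-1}$ in the run on $M$, and let $x^*$ be the zero of $F$. Suppose $\tilde x^*\in V$. The decoder runs the method from $\sigma_0$, looking up $\tilde x_0,\dots,\tilde x_{n-1}$. Since $M$ is not injective on $V$, one of the vectors read lies in the span of those read before it. There are at most $n-1$ of those, so it can be recorded by $n-1$ coefficients. Such matrices $M$ therefore lie in a semialgebraic set of dimension less than $n(n+1)$.

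*Step 2.* For any other $M\in\Omega'$, choose a unit vector $\varphi\perp V$ with $\varphi^T\tilde x^*\ne0$. The matrices $M_a=M+\beta e_a\varphi^T$ give the same first $n$ function values as $M$. They therefore lead to the same $\sigma_n$ and $x_n$.

We put $\sigma_n$ and $\varphi$ in the record, which adds $W+n$ to its dimension. The decoder starts with an empty table and looks up $\tilde x_n$. It then performs $t=\lfloor(n-1)/k\rfloor$ rounds, each of which looks up $k$ vectors.

At the start of round $l\le t$ we have $\dim Z\le1+(l-1)k<n$, so some $e_a$ lies outside $MZ$. The decoder runs the method on $M_a$ from the state $\sigma_n$. It looks up the resulting points $\tilde x_{n+1},\dots,\tilde x_{n+k}$ and obtains the function values from

$$M_a\tilde x=M\tilde x+\beta(\varphi^T\tilde x)e_a.$$

Since $M_a\in\Omega$, the last point satisfies

$$M\tilde x_{n+k}=-\beta(\varphi^T\tilde x_{n+k})\,e_a.$$

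The coefficient of $e_a$ is not zero. If it were, we would have $x_{n+k}=x^*$ and then $\varphi^T\tilde x^*=0$. So $e_a\in MZ$ at the end of the round.

Let $y$ be the vector whose addition to the table first brings $e_a$ into $MZ$, and let $Z'$ be the span just before that addition. Then $e_a\in MZ'+\mathbb R\,My$ and $e_a\notin MZ'$, so

$$My\in MZ'+\mathbb R\,e_a.$$

Moreover $\dim Z'\le lk$, because $\dim Z\le1+lk$ at the end of the round. Thus $My$ can be recorded by $lk+1$ coefficients instead of $n$ entries. The index $a$ and the position of $y$ in the round are discrete choices.

*Step 3.* Write $n-1=tk+s$ with $0\le s<k$. The total saving in Step 2 is

$$\Delta=\sum_{l=1}^t(n-1-lk)=\frac{(n-1)(n-1-k)+s(k-s)}{2k}\ge\frac{(n-1)(n-1-k)}{2k}.$$

So $\Omega'$ is covered by the set of Step 1 and finitely many semialgebraic images of a set of dimension $n(n+1)+W+n-\Delta$. Since $\Omega'$ is open in $\mathbb R^{n(n+1)}$, we must have $W+n\ge\Delta$. ∎

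For $k=1$ the theorem gives $W\ge(n^2-5n+2)/2$. The quadratic storage of Gay and Schnabel's method is therefore necessary for its termination property.

More generally, let $n\ge2$ and $cn\le W\le cn^2$, where $c$ is a sufficiently large absolute constant. By Theorems 2.1, 3.1, 3.3 and 5.1, the least number of iterations in which a semialgebraic method with storage $W$ can solve an open set of linear systems is $n+\Theta(n^2/W)$.

## 6. Summary and Conclusions

Under hypotheses weaker than those of Gay and Schnabel, local Q-superlinear convergence with one function value per iteration is possible in $O(n)$ storage and without an initial Jacobian approximation. When the Hölder exponent is known, storage $O(mn)$ gives Q-order at least $(1+\rho m)^{1/(16n)}$. The updates achieve this by making $I-HJ$ nearly nilpotent. On linear problems, for almost all parameters, Algorithm A trades storage against iterations as well as any semialgebraic method can, up to a constant factor in the excess over $n$.

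The results are local and assume exact arithmetic. The constants depend on $J$ and $\pi$ and may be large, the safeguard may abandon many attempts, and we have made no numerical tests. The property concerning partly linear systems is proved only for $m=n$. We do not claim to improve the R-order that the full secant method has when its steps are uniformly independent. Whether an order $1+\Theta(\log(m+1)/n)$ is the best possible with storage $O(mn)$ is not settled here.
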